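# Robust Condensing for LPV-MPC Without a Stopping Test: A Periodic Construction and Lower Bounds on Its Period

Claude

*Autonomous unpublished manuscript*

***Abstract*— The QR-AMPC algorithm of Cimini and Bemporad condenses a predictive control problem at an arithmetic cost that does not depend on the horizon. It iterates until a test is met and then repeats one block column of the null-space basis. We ask whether the test can be removed, so that the basis becomes a continuous function of the model. We consider all models with $n$ states, $r$ inputs and $\|[\mathcal B\ \mathcal A]\|_2\le\alpha$, $\alpha\ge1$, and all methods that repeat, every $L$ steps, a continuously chosen pattern whose conditioning is bounded in the horizon. For $L\le n$, the infimum of the worst-case relative residual is exactly $\alpha-1$, however much work is spent. For $L=n+\lceil n/r\rceil$, any residual $\epsilon\in(0,1]$ is attained in exact arithmetic by an orthonormal basis that is analytic in the model, after $\mathcal O(\epsilon^{-1}\log(2\alpha/\epsilon))$ iterations fixed in advance. For $\alpha\ge2$ and $\epsilon\le n^{-3/2}/10$, this period is the smallest possible whenever $n$ is a power of two or $r\ge n$. In the same range, the smallest period for single-input models of any order lies between $(3/2-o(1))n$ and $2n$.**

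***Index Terms*— Model predictive control, linear parameter-varying systems, variable elimination, QR decomposition, lower bounds, Borsuk–Ulam theorem.**

## I. Introduction

In Linear Parameter-Varying Model Predictive Control (LPV-MPC), the prediction model changes from one sample to the next. Eliminating the dynamics from the optimization problem, known as *condensing*, is therefore an online task. Substituting the states is cheap but badly conditioned for unstable models, whereas an orthonormal null-space basis is robust but more costly [2]. Cimini and Bemporad [1] showed that much of this cost can be avoided. Their QR-AMPC algorithm runs a small QR recursion until a tolerance is met, and fills the rest of the basis with shifted copies of the last block column computed.

The stopping index depends on the model, and so does the execution time. For embedded use one would prefer a fixed sequence of arithmetic operations that is valid for every model in a given range. Such a routine returns a continuous function of the model, as does an interpolated table or a neural network trained offline. Continuity also matters when the reduced variables are warm-started.

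Continuity of null-space bases is a classical concern in optimization [3]. The closest earlier result is that of Byrd and Schnabel [4], who showed that in general no basis is continuous over all full-rank matrices of a given size. Related phenomena are known for plane rotations [5], and Smale [6] used topology to bound the number of branchings in root finding. The obstruction in [4] does not apply to MPC: at any fixed horizon, both state substitution and the complete QR recursion give continuous exact bases. The difficulty studied here arises only when the basis must also be well conditioned and built by repetition.

Existing structured constructions do not settle the question. Banded bases from deadbeat responses [7], [8] rely on controllability, and the banded approximations in [9] need bounds on singular values. Neither assumption holds uniformly when a linearization can lose control authority. The worst-case analysis in [10] covers all norm-bounded plants, but it concerns the finite-horizon linear quadratic regulator rather than all possible algorithms.

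### A. Contribution

We show that the answer depends on the *period* with which the basis repeats.

1. With period one, as in [1], or any period up to the number of states $n$, no continuous method is uniformly more accurate than damping the model until it is contractive (Theorem 4.1).
2. With period $n+\lceil n/r\rceil$, where $r$ is the number of inputs, the test can be removed. The iteration count depends only on the tolerance and on a bound for $\|\mathcal A\|_2$ (Theorem 3.1).
3. On a large enough ball of models and at small tolerances, this period cannot be shortened by even one step if $n$ is a power of two or $r\ge n$ (Theorem 4.2 and Corollary 4.1). For the remaining dimensions we give bounds but do not determine the exact value.

The situation resembles nonlinear stabilization, where periodic feedback overcomes a topological obstruction to time-invariant continuous feedback [11], [12]. Our results concern the null-space basis, not the particular solution of the equality constraints, and they assume exact arithmetic.

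Section II defines the class of methods. Section III gives the construction and Section IV the lower bounds.

### B. Notation and definitions

The transpose of $X$ is $X'$, its entrywise conjugate is $\bar X$, and $X^*=\bar X'$. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors and sequences and the induced norm of operators, while $\|\cdot\|_{\rm F}$ is the Frobenius norm. For subspaces $\mathcal V\subset\mathcal U$, the orthogonal complement of $\mathcal V$ in $\mathcal U$ is $\mathcal U\ominus\mathcal V$. On block vectors, $T_+$ appends a zero block and $T_-$ prepends one. The imaginary unit is $\mathrm i$.

## II. Problem statement

Let $n,r\ge1$ and $m=n+r$. A model is a matrix $D=[\mathcal B\ \mathcal A]\in\mathbb R^{n\times m}$, and
$$\Theta_\alpha=\{D:\|D\|\le\alpha\},\qquad\alpha\ge1 .$$
The residual of a sequence $w_k=(u_k,x_k)\in\mathbb R^m$ is
$$\rho_D(w)_k=x_{k+1}-\mathcal Ax_k-\mathcal Bu_k=x_{k+1}-Dw_k. \tag{1}$$
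For a horizon $p$ and $x_0=0$, we write the residuals at $k=0,\dots,p-1$ as $A'z$, where $z\in\mathbb R^{pm}$ collects the inputs and states.

Robust condensing with tolerance $\epsilon$ asks for $Z\in\mathbb R^{pm\times pr}$ such that
$$Z'Z=I,\qquad\|A'Z\|\le\epsilon. \tag{2}$$
Such a $Z$ is annihilated by the matrix $A'-A'ZZ'$, which is within $\epsilon$ of $A'$.

### A. The QR-AMPC recursion

Let $S_x,S_z\in\mathbb R^{n_q\times n_q}$ and $S_y\in\mathbb R^{r_q\times n_q}$, with $S_z$ upper triangular and with positive diagonal. For a vector $v$ with $q$ blocks $v_j=(u^j,x^j)$, define
$$(A_q'v)_j=S_x'x^{j-1}+S_y'u^j+S_z'x^j,\qquad x^0=0, \tag{3}$$
and set $\mathcal N_q=\ker A_q'$, $\mathcal N_0=\{0\}$. The MPC constraints correspond to $(S_x,S_y,S_z)=(-\mathcal A',-\mathcal B',I)$.

We use the recursion of [1] in the following form. It starts from the QR decomposition
$$[E^{(1)}\ W^{(1)}]\begin{bmatrix}R^{(1)}\\0\end{bmatrix}=\begin{bmatrix}S_y\\S_z\end{bmatrix}. \tag{4a}$$
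With $Y^{(i)}$ the last $n_q$ rows of $W^{(i)}$, it continues with the QR decomposition and update
$$\Gamma^{(i+1)}\begin{bmatrix}R^{(i+1)}\\0\end{bmatrix}=\begin{bmatrix}Y^{(i)\prime}S_x\\R^{(i)}\end{bmatrix}, \tag{4b}$$
$$[E^{(i+1)}\ W^{(i+1)}]=[T_+W^{(i)}\ \ T_-E^{(i)}]\,\Gamma^{(i+1)}. \tag{4c}$$
Here $E^{(i)}$ has $n_q$ columns and $W^{(i)}$ has $r_q$ columns. The recursion is closely related to the fast square-root filters of [13].

*Lemma 2.1:* Recursion (4) can be performed by Givens rotations without comparisons. Then $W^{(i)}$ is real-analytic in $(S_x,S_y,S_z)$ and is an orthonormal basis of $\mathcal N_i\ominus T_-\mathcal N_{i-1}$. Let the $j$-th block column of $Z$, $j=1,\dots,q$, contain $W^{(\min\{i,q-j+1\})}$ starting at block row $j$, and zeros elsewhere. Then
$$Z'Z=I,\qquad\|A_q'Z\|\le\|S_x'Y^{(i)}\|. \tag{5}$$

*Proof:* See Appendix A. ■

The stopping test of [1, Eq. (45)] monitors $\|S_x'Y^{(i)}\|_{\rm F}$.

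### B. Periodic condensing

To cover other algorithms, we retain only the repeated part of the basis. A *pattern of period $L$* is a sequence $W_k\in\mathbb R^{m\times Lr}$, $k\in\mathbb Z$, with $\sum_k\|W_k\|<\infty$. It maps a finitely supported sequence of reduced variables $\xi_j\in\mathbb R^{Lr}$ to
$$(W*\xi)_k=\sum_jW_{k-jL}\,\xi_j .$$

*Definition 2.1:* A pattern is *$\epsilon$-accurate* for $D$ if there is $c>0$ such that, for all finitely supported $\xi$,
$$\|W*\xi\|\ge c\|\xi\|,\qquad\|\rho_D(W*\xi)\|\le\epsilon\|W*\xi\|. \tag{6}$$
A *continuous condensing* on $\Theta_\alpha$ with period $L$ and accuracy $\epsilon$ assigns an $\epsilon$-accurate pattern of period $L$ to each $D\in\Theta_\alpha$, continuously with respect to the norm $\sum_k\|W_k\|$.

The first inequality says that the conditioning does not deteriorate as the horizon grows. The constant $c$ may depend on $D$. We do not require orthogonality, causality or finite bandwidth, and we impose nothing on the columns at the two ends of the horizon. In particular, if bases satisfy (2) for arbitrarily long horizons and repeat a finitely supported pattern away from the ends, that pattern satisfies (6).

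*Lemma 2.2:* Let $W$ be an $\epsilon$-accurate pattern of period $L$ for $D$. Let $|\zeta|=1$ and $0\ne\xi\in\mathbb C^{Lr}$. Then
$$w_k=\sum_{j\in\mathbb Z}\zeta^jW_{k-jL}\,\xi \tag{7}$$
defines a nonzero sequence with $w_{k+L}=\zeta w_k$ and $\|\rho_D(w)\|_L\le\epsilon\|w\|_L$, where $\|w\|_L^2=\sum_{k=0}^{L-1}\|w_k\|^2$.

*Proof:* See Appendix B. ■

## III. Condensing without a stopping test

Throughout this section, $L=n+\lceil n/r\rceil$. We group the variables of one period as
$$v=(u_0,\dots,u_{L-1},x_1,\dots,x_L),$$
and let $J\in\mathbb R^{Lm\times n}$ consist of the last $n$ columns of the identity, so that $J'v=x_L$.

The idea is to find $n$ trajectories that start and end at rest, and to let their amplitudes act weakly on the last state of the period. These amplitudes play a role similar to the virtual controls of [14], but no variable is added.

Write $\det(\lambda I-\mathcal A)=\sum_{k=0}^nc_k\lambda^{n-k}$, with $c_0=1$. Choose a delay $k_0\in\{0,\dots,L-n-1\}$ and a coordinate vector $e\in\mathbb R^r$. Starting from $x_0=0$, apply
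$$u_{k_0+k}=c_ke,\qquad k=0,\dots,n, \tag{8}$$
with all other inputs equal to zero. By the Cayley–Hamilton theorem $x_{k_0+n+1}=0$, and hence $x_L=0$.

This gives $(L-n)r\ge n$ trajectories that are polynomial in $D$. They are linearly independent for every $D$, because their first $L-n$ inputs form a unit triangular matrix. Applying Gram–Schmidt to the first $n$ of them gives a matrix $\Phi\in\mathbb R^{Lm\times n}$, analytic in $D$, with
$$\Phi'\Phi=I,\qquad\Phi'J=0. \tag{9}$$

We keep the first $L-1$ state equations of each period and replace the last one by
$$x_L=\mathcal Ax_{L-1}+\mathcal Bu_{L-1}+\tfrac\epsilon2\,\Phi'v. \tag{10}$$
With one period per block, the modified constraints have the form (3), with $n_q=Ln$ and $r_q=Lr$. Since $\Phi'v$ does not involve $x_L$, the block $S_z$ is unit upper triangular.

**Algorithm 1** Periodic condensing with a fixed iteration count

**Input:** Model $D$, bound $\alpha\ge1$, tolerance $\epsilon\in(0,1]$, horizon $p=qL$.

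1. Compute $\Phi$ from (8).
2. Form $S_x,S_y,S_z$ for one period, with the modification (10).
3. Run (4) up to the index $i_\star=2+\left\lceil\dfrac{2\ln(2\alpha/\epsilon)}{\ln(1+\epsilon)}\right\rceil$.
4. Assemble $Z$ as in Lemma 2.1, with $i=i_\star$.

**Output:** $Z\in\mathbb R^{pm\times pr}$.

*Theorem 3.1:* For every model with $\|\mathcal A\|\le\alpha$ and every horizon that is a multiple of $L=n+\lceil n/r\rceil$, the output of Algorithm 1 satisfies (2). It is real-analytic in $D$ and requires no comparison that depends on $D$. In particular, there is a continuous condensing on $\Theta_\alpha$ with period $L$ and accuracy $\epsilon$.

*Proof:* Orthonormality, analyticity and the absence of comparisons follow from the construction of $\Phi$ and Lemma 2.1. It remains to bound the residual.

Let $i=i_\star$ and let $(v_1,\dots,v_i)$ be a unit vector in the range of $W^{(i)}$. Set
$$y_j=J'v_j,\qquad\tau_j=\sum_{l>j}\|v_l\|^2 .$$
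By (9) and (10), for any $y\in\mathbb R^n$ the vector $(2\epsilon^{-1}\Phi+J)y$ satisfies the modified equations of one period, with initial state zero and final state $y$. Consecutive periods interact only through this final state. Hence, for $2\le j<i$,
$$\big(0,\dots,0,\ (2\epsilon^{-1}\Phi+J)y_j,\ v_{j+1},\dots,v_i\big)\in T_-\mathcal N_{i-1}.$$
By Lemma 2.1 this vector is orthogonal to $(v_1,\dots,v_i)$, that is,
$$\tau_j+\|y_j\|^2+2\epsilon^{-1}y_j'\Phi'v_j=0.$$
Since $[\Phi\ J]$ has orthonormal columns,
$$\epsilon\tau_j\le2\|J'v_j\|\,\|\Phi'v_j\|\le\|v_j\|^2=\tau_{j-1}-\tau_j .$$
Together with $\tau_1\le1$, this yields
$$\|y_i\|^2\le\tau_{i-1}\le(1+\epsilon)^{-(i-2)}\le\Big(\frac{\epsilon}{2\alpha}\Big)^2. \tag{11}$$
The only nonzero block of $S_x'$ is $-\mathcal A$, acting on the final state of the preceding period. Therefore $\|S_x'Y^{(i)}\|\le\epsilon/2$.

The modification (10) changes $A'$ by a block diagonal matrix of norm $\epsilon/2$. Adding this to the bound (5) gives $\|A'Z\|\le\epsilon$. ■

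No assumption on $\mathcal B$ was needed, and $i_\star$ does not depend on $n$, $r$ or $p$. Apart from copies, the cost is polynomial in $n$, $r$ and $i_\star$. This is a worst-case guarantee; we do not claim that Algorithm 1 is faster than QR-AMPC on typical models.

*Example 3.1:* For $x_{k+1}=ax_k+bu_k$ we have $L=2$ and
$$\Phi=\frac{[1\ \ {-a}\ \ b\ \ 0]'}{\sqrt{1+a^2+b^2}}.$$
This formula is regular at $(a,b)=(1,0)$. By contrast, the steady-state direction $(u,x)=(1-a,b)$ makes a full turn as the model circles that point. This suggests why period one cannot work.

## IV. Lower bounds on the period

### A. Periods not exceeding the number of states

*Theorem 4.1:* Let $\alpha\ge1$ and $L\le n$. The infimum of the accuracies of continuous condensings on $\Theta_\alpha$ with period $L$ is $\alpha-1$.

*Proof:* Consider a continuous condensing with accuracy $\epsilon$. Apply Lemma 2.2 with $\zeta=1$ and a fixed real $\xi\neq0$, and normalize so that $\|w\|_L=1$. The matrix
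$$X(D)=[w_0\ \cdots\ w_{L-1}\ \ 0\ \cdots\ 0]\in\mathbb R^{m\times n}$$
is continuous in $D$ and has unit Frobenius norm. For $0<\mu<1/n$, the map
$$D\mapsto\alpha\big(X(D)'X(D)+\mu I\big)^{-1/2}X(D)'$$
sends the compact convex set $\Theta_\alpha$ continuously into itself. By Brouwer's theorem it has a fixed point $D$. If $\sigma_j$ are the singular values of $X=X(D)$, then
$$\|DX\|_{\rm F}^2=\alpha^2\sum_{j=1}^n\frac{\sigma_j^4}{\sigma_j^2+\mu}\ge\alpha^2(1-n\mu).$$
From (1) and periodicity,
$$\epsilon\ge\|\rho_D(w)\|_L\ge\|DX\|_{\rm F}-\|x\|_L\ge\alpha\sqrt{1-n\mu}-1 .$$
Letting $\mu\to0$ gives $\epsilon\ge\alpha-1$.

For the converse it suffices to treat $L=1$, since shifts can be grouped. Fix $\beta\in(0,1)$ and run (4) up to index $i$ with $\mathcal A$ replaced by $(\beta/\alpha)\mathcal A$. This changes $A$ by at most $\alpha-\beta$.

For a unit vector in the range of $W^{(i)}$, define $y_j$ and $\tau_j$ as in the proof of Theorem 3.1. By Lemma 2.1, for $1\le j<i$ its tail after block $j$ has least norm among all continuations from the state $y_j$. Comparison with zero inputs gives
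$$\tau_j\le\frac{\beta^2}{1-\beta^2}\|y_j\|^2\le\frac{\beta^2}{1-\beta^2}(\tau_{j-1}-\tau_j).$$
Thus $\tau_j\le\beta^2\tau_{j-1}$ and $\|y_i\|\le\beta^{i-1}$. By (5), we obtain a continuous condensing with accuracy $\alpha-\beta+\beta^i$. Let $i\to\infty$ and then $\beta\to1$. ■

In particular, the stopping test of QR-AMPC cannot be replaced by a large fixed iteration count. For any count and any $\epsilon<\alpha-1$, some model in $\Theta_\alpha$ violates (2) at long horizons.

### B. Longer periods

For $L>n$, the Cayley–Hamilton theorem supplies $(L-n)r$ continuous exact columns per period, so an argument based on one column can no longer succeed. We use several columns together with the freedom to rotate the state coordinates. Two cases are treated in parallel.

| Case | Field $\mathbb K$ | Integer $s\ge2$ | $n_0$ | $h$ |
|---|---|---|---|---|
| (R) | $\mathbb R$ | a power of two | $s$ | $s$ |
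| (C) | $\mathbb C$ | a power of an odd prime | $2s+1$ | $2s$ |

Let $\mathbb G=\{\gamma\in\mathbb K:|\gamma|=1\}$. In case (R), set $U_\gamma=\gamma I_s$. In case (C), let $U_\gamma$ be the direct sum of $s$ plane rotations by $\arg\gamma$ and the scalar $1$. In both cases $U_\gamma\in SO(n_0)$.

The next lemma is a parametrized Borsuk–Ulam statement in the spirit of [15]. Its cohomological input is classical [16], [17].

*Lemma 4.1:* Let $1\le d<h$, and let $\mathbb S$ be the unit sphere of $\mathbb K^{d+1}$. Let $\mathbb B$ be a closed ball centered at the origin of a finite-dimensional real orthogonal representation of $\mathbb G$. Let $\mathbb G$ act on $\mathcal X=SO(n_0)\times\mathbb S\times\mathbb B$ by
$$\gamma\cdot(F,\xi,G)=(FU_\gamma,\gamma\xi,\gamma\cdot G),$$
and on $\mathbb K^d$ by multiplication. If $f:\mathcal X\to\operatorname{int}\mathbb B$ and $g:\mathcal X\to\mathbb K^d$ are continuous and equivariant, then at some point
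$$f(F,\xi,G)=G,\qquad g(F,\xi,G)=0.$$

*Proof:* See Appendix C. ■

*Theorem 4.2:* Let $\alpha\ge2$ and $\epsilon\le n^{-3/2}/10$. Let $(s,n_0,h)$ be as in case (R) or (C), with $n_0\le n$. Every continuous condensing on $\Theta_\alpha$ with accuracy $\epsilon$ has period
$$L\ge s+\lceil h/r\rceil. \tag{12}$$

*Proof:* Theorem 4.1 gives $L>n\ge s$. Suppose that (12) fails. Then
$$1\le d:=(L-s)r<h,\qquad L<s+h\le2n .$$

*A family of models.* In case (R), set $\zeta=1$ and
$$\Omega=\{e^{\pm2\pi\mathrm ij/L}:j=1,\dots,s/2\}.$$
In case (C), set $\zeta=\mathrm i$ and let $\Omega$ be any set of $s$ roots of $\omega^L=\mathrm i$. In both cases $\Omega$ consists of $s$ distinct nonreal $L$-th roots of $\zeta$.

Let $\mathcal A_0\in\mathbb R^{n\times n}$ be block diagonal, with plane rotations followed by zeros. The rotation angles are $2\pi j/L$, $j=1,\dots,s/2$, in case (R), and $\arg\omega$, $\omega\in\Omega$, in case (C). Regard $SO(n_0)$ as acting on the first $n_0$ coordinates of $\mathbb R^n$. Then $U_\gamma$ commutes with $\mathcal A_0$, and there are orthonormal vectors $v_\omega$, $\omega\in\Omega$, such that
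$$v_\omega^*\mathcal A_0=\omega v_\omega^*,\qquad U_\gamma v_\omega=\gamma v_\omega. \tag{13}$$
In case (R) we choose $v_{\bar\omega}=\bar v_\omega$. In case (C), $v_\omega$ equals $[1\ {-\mathrm i}]'/\sqrt2$ in its block, so $v_\omega'v_{\tilde\omega}=0$ for all $\omega,\tilde\omega\in\Omega$.

Let $\mathbb B=\{G=[G_u\ G_x]\in\mathbb R^{n\times m}:\|G\|_{\rm F}\le1/L\}$, with the action
$$\gamma\cdot G=U_\gamma'G\hat U_\gamma,\qquad\hat U_\gamma=\operatorname{diag}(I_r,U_\gamma).$$
To each $(F,G)$ we associate the model
$$\mathcal A=F(\mathcal A_0+G_x)F',\qquad\mathcal B=FG_u. \tag{14}$$
It belongs to $\Theta_2$ and is unchanged by the action of $\mathbb G$.

*Two equivariant maps.* Since $d+1\le Lr$, we may view $\xi\in\mathbb S$ as a vector of $\mathbb K^{Lr}$. Form the sequence (7) from the pattern of model (14), normalize it, and replace its states $x_k$ by $F'x_k$. Call the result $w$. It depends continuously on $(F,\xi,G)$ and has $\|w\|_L=1$.

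For each root $\omega$ of $\omega^L=\zeta$, set
$$\hat w_\omega=(\hat u_\omega,\hat x_\omega)=L^{-1/2}\sum_{k=0}^{L-1}\bar\omega^kw_k,$$
$$\hat\rho_\omega=(\omega I-\mathcal A_0)\hat x_\omega-G\hat w_\omega. \tag{15}$$
Lemma 2.2 and Parseval's identity give
$$\sum_\omega\|\hat w_\omega\|^2=1,\qquad\sum_\omega\|\hat\rho_\omega\|^2\le\epsilon^2. \tag{16}$$
Define
$$M=\sum_{\omega\in\Omega}\bar v_\omega\hat w_\omega',\qquad f=\frac{\operatorname{Re}M}{2L},\qquad g=(\hat u_\omega)_{\omega\notin\Omega}.$$
We have $\|M\|_{\rm F}^2=\sum_{\omega\in\Omega}\|\hat w_\omega\|^2\le1$, so $f$ takes values in the interior of $\mathbb B$.

In case (R), conjugate symmetry makes $M$ real and confines $g$ to a fixed real space of dimension $d$. In case (C), $g\in\mathbb C^d$ and $\operatorname{tr}(M'M)=0$, so the real and imaginary parts of $M$ have equal norms. In both cases,
$$\|\operatorname{Re}M\|_{\rm F}^2\ge\tfrac12\|M\|_{\rm F}^2. \tag{17}$$

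The action of $\gamma$ sends $\hat w_\omega$ to $\gamma\hat U_\gamma'\hat w_\omega$. It therefore sends $g$ to $\gamma g$, and $M$ to $\gamma M\hat U_\gamma$, which equals $U_\gamma'M\hat U_\gamma$ by (13). Thus $f$ and $g$ are equivariant. Lemma 4.1 provides a point at which
$$G=\frac{\operatorname{Re}M}{2L},\qquad\hat u_\omega=0\quad\text{for all }\omega\notin\Omega. \tag{18}$$

*The residual at this point.* A root $\omega\notin\Omega$ differs in argument by at least $\pi/L$ from every nonzero eigenvalue of the normal matrix $\mathcal A_0$. Hence $\sigma_{\min}(\omega I-\mathcal A_0)\ge2/L$. By (15), (18) and $\|G\|\le1/L$, we get $\|\hat w_\omega\|\le L\|\hat\rho_\omega\|$ for these roots. Then (16) gives
$$\|M\|_{\rm F}^2\ge1-L^2\epsilon^2\ge24/25. \tag{19}$$
For the roots in $\Omega$, (13) and (15) give
$$\sum_{\omega\in\Omega}v_\omega^*\hat\rho_\omega=-\sum_{\omega\in\Omega}v_\omega^*G\hat w_\omega=-\operatorname{tr}(G'M).$$
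The left side has modulus at most $\sqrt s\,\epsilon\le1/(10n)$. On the other hand, (17)–(19) imply
$$\operatorname{Re}\operatorname{tr}(G'M)=\frac{\|\operatorname{Re}M\|_{\rm F}^2}{2L}\ge\frac{6}{25L}>\frac{3}{25n}>\frac1{10n},$$
a contradiction. ■

### C. Implications for Model Predictive Control

*Corollary 4.1:* Fix $\alpha\ge2$ and $0<\epsilon\le n^{-3/2}/10$. Let $L_\star$ be the smallest period of a continuous condensing on $\Theta_\alpha$ with accuracy $\epsilon$, and let $\nu$ be the largest power of two not exceeding $n$. Then
$$\max\{n+1,\ \nu+\lceil\nu/r\rceil\}\le L_\star\le n+\lceil n/r\rceil. \tag{20}$$
In particular, $L_\star=n+\lceil n/r\rceil$ if $n$ is a power of two or $r\ge n$. For $r=1$,
$$(3/2-o(1))\,n\le L_\star\le2n\qquad(n\to\infty).$$

*Proof:* Theorem 3.1 gives the upper bound, and Theorem 4.1 gives $L_\star\ge n+1$. This settles $n=1$. For $n\ge2$, case (R) of Theorem 4.2 with $s=\nu$ completes (20).

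For $r=1$, case (C) gives $L_\star\ge3s$ for every odd prime $s\le(n-1)/2$. By the prime number theorem, such a prime can be chosen with $s=(1/2-o(1))n$. ■

For example, with four states and one input, period eight is achievable, and no period up to seven achieves accuracy $1/80$ on $\Theta_2$.

*Remark 4.1:* The discontinuities forced by a short period are large, and they persist on finite grids of controllable models. Let open balls of radius $\delta$ around finitely many models $D_a$ cover $\Theta_\alpha$. The $D_a$ may all be controllable, since such models are dense.

Suppose that each $D_a$ has an $\epsilon$-accurate pattern of period $L$ with orthonormal shifts. Suppose also that the operators $\xi\mapsto W*\xi$ differ by at most $1/2$ whenever $\|D_a-D_b\|<2\delta$. Interpolation with a partition of unity gives a continuous pattern with
$$\|W*\xi\|\ge\tfrac12\|\xi\|,\qquad\|\rho_D(W*\xi)\|\le(\epsilon+\delta)\|\xi\|,$$
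and thus with accuracy $2(\epsilon+\delta)$. Whenever Theorem 4.1 or 4.2 excludes this accuracy, two neighboring grid models must have bases more than $1/2$ apart.

## V. Conclusions

The stopping test of QR-AMPC is a necessary part of its design. On $\Theta_\alpha$, no continuous method that repeats one well-conditioned block column at every step attains a residual below $\alpha-1$. The test can be removed by repeating a pattern every $n+\lceil n/r\rceil$ steps, with an iteration count known in advance. For $\alpha\ge2$ and small tolerances, that period is optimal when $n$ is a power of two or $r\ge n$.

The exact period for other dimensions remains open. So does a floating-point analysis of Algorithm 1, in particular of the step that uses the characteristic polynomial. The lower bounds use a full ball of models, so a specific LPV family may admit a shorter period.

## Appendix

### A. Proof of Lemma 2.1

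In (4a) and (4b), process the columns from left to right. Annihilate each entry of the upper block against the diagonal entry of the lower triangular block in the same column. A positive pivot $a$ and an entry $b$ produce the new pivot $\sqrt{a^2+b^2}>0$. Every rotation is therefore analytic and needs no comparison.

Let $\mathcal R_i=\operatorname{range}A_i=\mathcal N_i^\perp$, and define
$$\mathcal W_i=\mathcal N_i\ominus T_-\mathcal N_{i-1},\qquad\mathcal E_i=\mathcal R_i\ominus T_+\mathcal R_{i-1}.$$
These spaces have dimensions $r_q$ and $n_q$. We show by induction that $W^{(i)}$ and $E^{(i)}$ are orthonormal bases of them, and that $R^{(i)}=E^{(i)\prime}a_i$, where $a_i$ is the last block column of $A_i$. For $i=1$ this is (4a).

Delaying or truncating a solution of $A_i'v=0$ gives a solution. Hence $T_-\mathcal N_{i-1}\subset\mathcal N_i$ and $T_+'\mathcal N_i\subset\mathcal N_{i-1}$. By duality, $T_-'\mathcal R_i\subset\mathcal R_{i-1}$, and by definition $T_-'\mathcal W_i\subset\mathcal R_{i-1}$. Operations at opposite ends commute, so
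$$T_+'T_-\mathcal N_i\subset T_-\mathcal N_{i-1},\qquad T_-'T_+(\mathcal R_i+\mathcal W_i)\subset T_+\mathcal R_{i-1}.$$
It follows that $T_+\mathcal W_i$ and $T_-\mathcal E_i$ are orthogonal to each other and to $T_-\mathcal N_i\oplus T_+\mathcal R_i$. Counting dimensions, $[T_+W^{(i)}\ T_-E^{(i)}]$ is an orthonormal basis of $\mathcal E_{i+1}\oplus\mathcal W_{i+1}$.

The projection of $a_{i+1}$ onto this space spans $\mathcal E_{i+1}$. Its coordinates form the right side of (4b), because $T_+'a_{i+1}$ contains only $S_x$ and $T_-'a_{i+1}=a_i$. Thus (4b) and (4c) complete the induction.

Now take two block columns of $Z$, the earlier one containing $W^{(l)}$. The later one starts later and ends no earlier. Its restriction to the $l$ block rows of the earlier one therefore lies in $T_-\mathcal N_{l-1}$, and the two are orthogonal. This proves $Z'Z=I$.

Finally, the $j$-th block column of $A_q'Z$ vanishes if $j+i>q$. Otherwise it consists of the single block $S_x'Y^{(i)}$ in block row $j+i$. These rows are distinct, which proves (5).

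### B. Proof of Lemma 2.2

The identity $w_{k+L}=\zeta w_k$ follows by shifting the summation index. The inequalities (6) extend to complex sequences by separating real and imaginary parts. Apply them to $\xi_j^{(N)}=\zeta^j\xi$ for $0\le j<N$, with zeros elsewhere.

By absolute summability, $\|w\|_L^2$ is a continuous function of $\zeta$. By Parseval's identity, $N^{-1}\|W*\xi^{(N)}\|^2$ is a Fejér mean of this function, so it converges to $\|w\|_L^2$. The same holds for the residual, which is generated by the absolutely summable sequence $\rho_D(W)$. In the limit,
$$\|w\|_L\ge c\|\xi\|>0,\qquad\|\rho_D(w)\|_L\le\epsilon\|w\|_L .$$

### C. Proof of Lemma 4.1

Let $\ell$ be the prime dividing $s$ and let $\kappa=\dim_{\mathbb R}\mathbb K$. All cohomology has coefficients in $\mathbb F_\ell$. For a free $\mathbb G$-space, let $\mathcal L$ be the associated $\mathbb K$-line bundle over the quotient, and let $t$ be its Euler class, of degree $\kappa$. In case (C) the group is connected, so all associated vector bundles are orientable. We use the Gysin sequence and the Thom isomorphism as in [18].

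We first show that $t^d\ne0$ on $SO(n_0)/\mathbb G$. We need two results of Borel [16].

- For $\ell=2$, the algebra $H^*(SO(s))$ is generated by classes of degrees $1,\dots,s-1$. In the universal bundle they transgress to the Stiefel–Whitney classes of degrees $2,\dots,s$.
- For odd $\ell$, the algebra $H^*(SO(2s+1))$ is generated by classes of degrees $3,7,\dots,4s-1$. In the universal bundle they transgress to the Pontryagin classes of degrees $4,8,\dots,4s$.

Up to homotopy, $SO(n_0)/\mathbb G$ is the principal $SO(n_0)$-bundle over $B\mathbb G$ induced by $\gamma\mapsto U_\gamma$. In case (R) its total Stiefel–Whitney class is $(1+t)^s=1+t^s$. In case (C) its total Pontryagin class is $(1+t^2)^s=1+t^{2s}$. Both identities hold because $s$ is a power of $\ell$.

All generators except the one of degree $\kappa h-1$ therefore transgress to zero. By multiplicativity, every differential of the Serre spectral sequence on pages $2,\dots,\kappa h-1$ vanishes. Thus $H^j(B\mathbb G)$ injects into $H^j(SO(n_0)/\mathbb G)$ for $j<\kappa h$, and $t^d\ne0$.

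The space $\mathcal P=(SO(n_0)\times\mathbb S)/\mathbb G$ is the sphere bundle of $\mathcal L^{\oplus(d+1)}$ over $SO(n_0)/\mathbb G$. By the Gysin sequence, pullback is injective in degrees below $\kappa(d+1)$. Hence $t^d\ne0$ on $\mathcal P$.

The quotient $\mathcal X/\mathbb G$ is the disc bundle of a vector bundle $\mathcal V$ over $\mathcal P$. The pair $(G-f,g)$ defines a section over it of the pullback of $\mathcal V\oplus\mathcal L^{\oplus d}$. Since $f$ takes values in the interior of $\mathbb B$, the sections $(G-\theta f,\theta g)$, $0\le\theta\le1$, do not vanish on the boundary. They therefore have the same relative Euler class.

At $\theta=0$ this class is the Thom class of $\mathcal V$ multiplied by $t^d$, which is nonzero by the Thom isomorphism. Consequently, $(G-f,g)$ has a zero.
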